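# An Accuracy Floor for Differentially Private Consensus on a Ring with Direction-Dependent Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative consensus, each of $N$ clients repeatedly moves toward the average of its neighborhood. Huang, Mitra and Dullerud showed that identical linear clients on a regular graph can keep their initial values $\epsilon$-differentially private from an adversary who reads all messages, and still finish within $O(1/(\epsilon\sqrt N))$ of their noise-free consensus value. They proposed nonlinear dynamics and lower bounds as directions for further work. We show that their guarantee does not survive an arbitrarily small nonlinearity. Let clients with real initial values be coupled in a ring, and let them use one gain to move up and a different gain to move down. For large $N$, every $\epsilon$-differentially private mechanism, however interactive, misses the noise-free value by $\Omega(1/\epsilon)$ with probability nearly one half on some input.

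The bound is tight: the decaying-noise mechanism of Huang, Mitra and Dullerud attains it up to a constant depending on the gains and the failure probability. In contrast, a trusted curator has error $O(1/(\epsilon N^{\rho}))$, where $\rho>0$ can be arbitrarily close to $1$ for suitable gains. Finally, for bounded initial values, we show that vanishing error is possible if the control law is smooth at the origin or the ring is replaced by a regular expander of fixed degree.

## 1 Introduction

This paper asks how accurately clients with a nonlinear control law can reach agreement while keeping their initial values private. There are $N$ clients on a graph, each holding a real number. In the linear iteration, client $i$ replaces its value $\theta_i$ by $\theta_i+\sigma(\bar\theta_i-\theta_i)$, where $\bar\theta_i$ is the average over its neighborhood and $\sigma\in(0,1)$ is a gain.

Huang, Mitra and Dullerud [1] made this iteration differentially private by adding geometrically decaying Laplace noise to the messages. They measure accuracy against the value to which the iteration converges without noise, which we call the *nominal value*. On a regular graph with a common gain, their error is $O(1/(\epsilon\sqrt N))$. Later work optimized the noise [2], and lower bounds for private summation show that the order $N^{-1/2}$ cannot be improved for averaging [3, 4]. For linear clients, then, privacy becomes cheap as the group grows.

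One application suggested in [1] is a platoon agreeing on a speed. A vehicle need not brake and accelerate with the same gain, so consider the update $\theta_i\mapsto\theta_i+g(\bar\theta_i-\theta_i)$ with the *two-gain law*

$$g(u)=\begin{cases}\sigma_+u,&u\ge0,\\ \sigma_-u,&u<0,\end{cases}\qquad \sigma_+,\sigma_-\in(0,1).\tag{1}$$

These clients still converge to a nominal value. We show that on a ring, as soon as $\sigma_+\ne\sigma_-$, the error in reaching that value privately no longer tends to zero with $N$.

The table gives the accuracy radius for law (1), for real initial values, large $N$ and a fixed failure probability in $(0,1/2)$. Constants depend on that probability and on the gains. The exponent is $\rho=\min(\sigma_+,\sigma_-)/\max(\sigma_+,\sigma_-,1/2)$.

| Setting | Accuracy radius | Source |
|---|---|---|
| Ring, $\sigma_+=\sigma_-$ | $O(1/(\epsilon\sqrt N))$ | [1] |
| Client-server coupling, any gains | $O(1/(\epsilon\sqrt N))$ | Lemma 5 |
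| Ring, any gains, trusted curator | $O(1/(\epsilon N^\rho))$ | Section 5 |
| Ring, any gains, mechanism of [1] | $O(1/\epsilon)$ | Lemma 5 |
| **Ring, $\sigma_+\ne\sigma_-$, every mechanism** | $\Omega(1/\epsilon)$ | Theorem 6 |

The floor is not caused by an influential client. With gains $0.79$ and $0.80$, changing one initial value by $\delta$ changes the nominal value by only $O(\delta N^{-0.98})$.

In Section 3 we extend the mechanism of [1] to control laws with slopes in a compact subinterval of $(0,1)$. In Section 4 we prove the lower bound, in the form $\Omega(\min(1,1/\epsilon))$, for every such law with a corner at the origin. The proof encodes one bit in the initial values through a hierarchy of cells. Each level of the hierarchy roughly squares the amount that private messages can reveal about the bit. The dynamics nevertheless decodes all levels with a small total loss.

Section 2 fixes the model. After the two main sections, Section 5 examines the role of the hypotheses, Section 6 describes earlier work, and Section 7 lists open questions.

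## 2 Preliminaries

Clients are numbered $0,\dots,N-1$, with $N\ge3$. Inequalities, maxima of two vectors, and absolute values are taken coordinatewise. The indicator vector of a set $U$ is $\mathbf 1_U$. The distribution $Lap(s)$ has density $e^{-|x|/s}/(2s)$.

In the *ring*, the neighbors of $i$ are $i\pm1$ modulo $N$. An *arc* is a set of consecutive clients. We identify vectors on the ring with $N$-periodic functions on $\mathbb Z$, and write $\Delta f(x)=f(x+1)-2f(x)+f(x-1)$.

### 2.1 Problem Statement

Let $G$ be a connected graph on the clients, and let $\bar\theta_i$ be the average of $\theta$ over $i$ and its neighbors. A control law $g:\mathbb R\to\mathbb R$ defines the noise-free update

$$(F\theta)_i=\theta_i+g(\bar\theta_i-\theta_i).$$

The complete graph gives the client-server coupling of [1]. On the ring, $\bar\theta-\theta=\Delta\theta/3$. The following assumption holds throughout.

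**Assumption 1.** We have $g(0)=0$, and there are constants $0<\sigma_0\le\sigma_1<1$ such that
$$\sigma_0\le\frac{g(u)-g(v)}{u-v}\le\sigma_1\qquad(u\ne v).$$

Since $\sigma_1$ is only an upper bound, we may and do take $\sigma_1\ge1/2$. Put $\rho=\sigma_0/\sigma_1$.

By Assumption 1, $F\theta-F\theta'$ is obtained from $\theta-\theta'$ by a stochastic matrix whose entries on the diagonal and on the edges are at least $\sigma_0/N$. Hence $F$ is monotone and nonexpansive in the maximum norm. A product of $N$ such matrices has all entries at least $(\sigma_0/N)^N$. Taking $\theta'=0$, we see that $F$ never increases the maximum or decreases the minimum, and that $F^N$ shrinks their difference by a factor $1-(\sigma_0/N)^N$.

**Definition 1 (Nominal value).** $\Phi(\theta)$ is the common limit of the coordinates of $F^t\theta$ as $t\to\infty$.

The function $\Phi$ is nonexpansive in the maximum norm. It satisfies $\Phi(F\theta)=\Phi(\theta)$ and $\min\theta\le\Phi(\theta)\le\max\theta$.

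Initial values lie in an interval $\Theta\supseteq[0,1]$. A *mechanism* runs for infinitely many rounds, with finitely many messages per round. The clients have independent private coins. Each message and each state of a client is a measurable function of its initial value, its coins and all earlier messages. Coins and messages take values in standard Borel spaces. A server, or a source of public randomness, is an additional participant that has no initial value and publishes its coins.

A mechanism need not follow the law $g$ or communicate along $G$. These objects only specify the target $\Phi$.

**Definition 2 (Differential privacy [1]).** Let $\mathbb P_\theta$ be the law of the entire message sequence on initial vector $\theta$. A mechanism is *$\epsilon$-differentially private* if $\mathbb P_\theta(E)\le e^{\epsilon\delta}\,\mathbb P_{\theta'}(E)$ for all events $E$, all $\delta\ge0$, and all $\theta,\theta'\in\Theta^N$ that differ in only one coordinate and by at most $\delta$.

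**Definition 3 (Accuracy).** A mechanism is *$(b,r)$-accurate* if, for every $\theta\in\Theta^N$, with probability at least $1-b$ the client states converge to a common value within $r$ of $\Phi(\theta)$.

For linear $g$, the nominal value is the weighted average used as the target in [1].

## 3 The Decaying-Noise Mechanism and its Analysis

We use the mechanism of [1] with its linear update replaced by $g$. Set $q=1-\sigma_0/2$ and $c=2q/(\epsilon\sigma_0)$. In round $t\ge0$:

1. Client $i$ sends $x_i(t)=\theta_i(t)+\eta_i(t)$, where the $\eta_i(t)\sim Lap(cq^t)$ are independent.
2. It obtains the average $y_i(t)$ of its own message and those of its neighbors. On the complete graph, a server can supply this number.
3. It sets $\theta_i(t+1)=\theta_i(t)+g(y_i(t)-\theta_i(t))$.

### 3.1 Analysis

In this section, $C$ denotes constants that depend only on $\sigma_0$ and $\sigma_1$. The first proof is the argument of [1], which needs only contraction.

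**Lemma 1 (Privacy).** *The mechanism is $\epsilon$-differentially private on every connected graph.*

*Proof.* Fix the messages, and hence all $y_i(t)$. The map $u\mapsto u+g(y-u)$ is $(1-\sigma_0)$-Lipschitz. Changing $\theta_i(0)$ by $\delta$ therefore changes $\theta_i(t)$ by at most $\delta(1-\sigma_0)^t$, and changes no other client's state. The density of a finite message sequence is a product of Laplace densities centered at these states. Its logarithm changes by at most
$$\sum_{t\ge0}\frac{\delta(1-\sigma_0)^t}{cq^t}=\frac{\delta q}{c(q+\sigma_0-1)}=\epsilon\delta .$$
The monotone class theorem extends the bound to infinite sequences. ∎

A compromised client's states are determined by its initial value and the messages, so exposing them reveals nothing further about other clients.

**Lemma 2 (Convergence).** *The differences between client states tend to zero in mean square. Almost surely, all states converge to a common value $\theta_\infty$.*

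*Proof.* Write $\theta(t+1)=F\theta(t)+\zeta(t)$. Then $|\zeta_i(t)|\le|\bar\eta_i(t)|$, so $\sum_t\|\zeta(t)\|_\infty$ converges almost surely and in $L^2$. By nonexpansiveness,
$$\|\theta(t+N)-F^N\theta(t)\|_\infty\le\sum_{s=t}^{t+N-1}\|\zeta(s)\|_\infty .$$
Since $F^N$ contracts the range, $\max\theta(t)-\min\theta(t)\to0$ in both senses. Moreover,
$$\Phi(\theta(t+1))-\Phi(\theta(t))=\Phi(F\theta(t)+\zeta(t))-\Phi(F\theta(t)).\tag{2}$$
These increments are absolutely summable. Thus $\Phi(\theta(t))$ converges, and every state has the same limit. ∎

To bound (2) on the ring, we compare $F$ with a simpler map. For $0<a\le a'<1/3$, let
$$T_{a,a'}f=f+\max(a\Delta f,\,a'\Delta f).$$
This is the noise-free update of a two-gain law. Put $a_0=\sigma_0/3$, $a_1=\sigma_1/3$ and $T=T_{a_0,a_1}$, and let $\Psi$ be the nominal value of $T$.

As a maximum of averaging operators, $T$ is monotone, subadditive and positively homogeneous. It also commutes with shifts. Hence $\Psi$ is monotone, subadditive, positively homogeneous and shift-invariant. Assumption 1 gives $F\theta-F\theta'\le T(\theta-\theta')$. Iterating, and then exchanging $\theta$ and $\theta'$, yields
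$$|\Phi(\theta)-\Phi(\theta')|\le\Psi(|\theta-\theta'|).\tag{3}$$

**Proposition 3 (Thin sets).** *Let $1\le\ell\le L\le N$ be integers. Suppose that $U$ is a union of arcs of at most $\ell$ clients each, and that every arc of $L$ clients contains at most $M$ of their starting points. Then*
$$\Psi(\mathbf 1_U)\le11M(\ell/L)^\rho .$$

*Proof.* For $0<v\le1/4$, define $\psi_v(x)=v^{\rho/2}e^{-v(1+x^2)}$ on $\mathbb Z$, and let $v'=v-4a_1v^2$. We claim that
$$T\psi_v\le\psi_{v'}.\tag{4}$$
With $z=2vx$,
$$\frac{\Delta\psi_v}{\psi_v}=2e^{-v}(\cosh z-1)-2(1-e^{-v}).$$
Put $w=2a_0(1-e^{-v})$, so that $1-w\ge e^{-v}$. Then
$$\frac{T\psi_v}{\psi_v}\le(1-w)\bigl(1+2a_1(\cosh z-1)\bigr)\le(1-w)e^{a_1z^2}=(1-w)e^{(v-v')x^2}.$$
The second inequality holds term by term in the power series, because $a_1\ge1/6$ and $(2k)!/(2\cdot k!)\ge6^{k-1}$ for $k\ge1$.

Next, $\log(1-w)\le-2a_0v+a_0v^2$. From $\log(1-y)\ge-y-y^2$ on $[0,1/2]$, we also have
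$$\tfrac\rho2\log(v'/v)\ge-2a_0v-8a_0a_1v^2 .$$
Since $a_0(1+8a_1)v^2\le4a_1v^2=v-v'$, it follows that $1-w\le(v'/v)^{\rho/2}e^{v-v'}$. This proves (4).

Let $v_0=1/(4\ell^2)$ and $v_{t+1}=v_t'$. This sequence decreases to zero with $v_{t+1}\ge2v_t/3$, so some $v_t$ lies in $[1/(6L^2),1/(4L^2)]$. Let $y$ range over all lifts to $\mathbb Z$ of the starting points. Then
$$\mathbf 1_U\le e^{1/2}v_0^{-\rho/2}\sum_y\psi_{v_0}(\cdot-y).$$
Apply $T^t$, using (4) and subadditivity, which also holds for convergent series. Any $L$ consecutive integers contain at most $M$ of the points $y$, so
$$\Psi(\mathbf 1_U)\le\max T^t\mathbf 1_U\le e^{1/2}(\ell/L)^\rho\cdot2M\sum_{k\ge0}e^{-k^2/6}\le11M(\ell/L)^\rho.\qquad∎$$

**Proposition 4 (Random sets).** *If $U$ contains each client independently with probability $p$, then $\mathbb E\,\Psi(\mathbf 1_U)\le Cp^{\rho/3}$.*

*Proof.* Since $\Psi(\mathbf 1_U)\le1$, we may assume that $p>0$ and $W=\lfloor p^{-1/3}\rfloor\ge8$. Put $W_k=2^kW$, $\ell_0=1$ and $\ell_{k+1}=W_k\ell_k$. Cut $\{0,\dots,N-1\}$ into consecutive *$k$-segments* of length $\ell_k$, the last possibly shorter.

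Call a $0$-segment *bad* if it lies in $U$. Call a $(k+1)$-segment bad if it contains at least two bad $k$-segments. By induction, a $k$-segment is bad with probability at most $W_k^{-3}$, since $W_k^2W_k^{-6}\le W_{k+1}^{-3}$.

Let $k^*$ be the largest index with $\ell_{k^*}\le N$. There are at most $W_{k^*}$ segments at that level, so with probability at least $1-W^{-2}$ none of them is bad. In that case $U\subseteq\bigcup_{k<k^*}U_k$, where $U_k$ is the union of the bad $k$-segments whose parents are not bad.

Each parent contributes at most one segment to $U_k$, and an arc of length $\ell_{k+1}$ meets at most three parents. Proposition 3 gives $\Psi(\mathbf 1_{U_k})\le33W_k^{-\rho}$. Hence
$$\mathbb E\,\Psi(\mathbf 1_U)\le W^{-2}+33\sum_{k\ge0}(2^kW)^{-\rho}\le Cp^{\rho/3}.\qquad∎$$

**Lemma 5 (Accuracy).** *For every $b\in(0,1)$, the mechanism is $(b,C/(\epsilon b))$-accurate on the ring and $(b,C/(\epsilon\sqrt{bN}))$-accurate on the complete graph.*

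*Proof.* The error $\theta_\infty-\Phi(\theta(0))$ is the sum of the increments (2).

On the complete graph, the $t$-th increment is at most $|N^{-1}\sum_i\eta_i(t)|$ in absolute value. Its $L^2$ norm is therefore at most $\sqrt2\,cq^t/\sqrt N$. Sum over $t$ and apply Chebyshev's inequality.

On the ring, (3) bounds the increment by $\Psi(|\zeta(t)|)$. This is at most $\Psi(|\eta(t)|)$, because $|\zeta(t)|$ is dominated by the average of three shifts of $|\eta(t)|$. If $\eta$ has independent $Lap(1)$ coordinates, then $|\eta|\le\sum_{k\ge0}\mathbf 1_{\{i:|\eta_i|>k\}}$. Proposition 4 gives
$$\mathbb E\,\Psi(|\eta|)\le C\sum_{k\ge0}e^{-k\rho/3}.$$
By homogeneity, the expected absolute error is at most $C\sum_tcq^t$, which is $O(1/\epsilon)$. Apply Markov's inequality. ∎

## 4 A Lower Bound for All Mechanisms

We now show that no mechanism has vanishing error on the ring when the control law has a corner.

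**Assumption 2.** The one-sided derivatives $g'(0+)$ and $g'(0-)$ exist and are different.

**Theorem 6 (Accuracy floor).** *Let $G$ be the ring, and let $g$ satisfy Assumptions 1 and 2. There is $\kappa=\kappa(g)>0$ with the following property. For every $b<1/2$ there is $N_0=N_0(g,b)$ such that, for all $N\ge N_0$ and $\epsilon>0$, every $\epsilon$-differentially private $(b,r)$-accurate mechanism has*
$$r\ge\kappa\min(1,1/\epsilon).$$
*For a two-gain law with $\sigma_+\ne\sigma_-$ and $\Theta=\mathbb R$, the conclusion is $r\ge\kappa/\epsilon$.*

Replacing $\theta$ by $1-\theta$ and $g(u)$ by $-g(-u)$ if necessary, we assume $g'(0+)>g'(0-)$. Choose $0<a_-<a_+<1/3$ and $u_0>0$ such that
$$g(u)\ge\max(3a_-u,\,3a_+u)\qquad(|u|\le u_0).\tag{5}$$
Any choice with $g'(0-)<3a_-<3a_+<g'(0+)$ works for small $u_0$. For a two-gain law, take $a_\pm=\sigma_\pm/3$ and $u_0=\infty$. Define $\gamma>0$ by
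$$\frac{a_+}{a_-+a_+}=\frac12+3\gamma .$$

**Blocks and digits.** Let $m_0$ be a large integer. Every requirement on it below depends only on $g$. Put
$$L_{m_0}=1,\qquad L_m=2m^5L_{m-1}\quad(m>m_0).$$
An *$m$-block* is an integer interval $[kL_m,(k+1)L_m)$. For $m>m_0$, the *$m$-th digit* of an integer $x$ is $\chi_m(x)=\lfloor x/L_{m-1}\rfloor\bmod2$. It is constant on $(m-1)$-blocks.

**Cells and addresses.** Put $m_j=(j+1)^2m_0$. A *$j$-cell* is an $m_j$-block, so a $0$-cell is a single site. For $j\ge1$, let
$$J_j=m_j-m_{j-1}=(2j+1)m_0,\qquad K_j=L_{m_j}/L_{m_{j-1}}.$$
A $j$-cell consists of $K_j$ cells of level $j-1$, its *children*. The *address* of a child is its digit string $(\chi_m)_{m_{j-1}<m\le m_j}\in\{0,1\}^{J_j}$. Let
$$p_j=\Pr\bigl[\mathrm{Bin}(J_j,\tfrac12)\ge(\tfrac12+\gamma)J_j\bigr]\le e^{-2\gamma^2J_j}.$$
Since $K_j$ is a product of $J_j$ even numbers, $p_jK_j$ is a positive integer. We take $m_0$ large enough that
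$$m_0^{-2}\le\gamma,\qquad\frac4{m_0}+\sum_{j\ge1}e^{-2\gamma^2J_j}\le\frac1{20},\qquad44\sum_{j\ge1}p_j^{\rho}\le\frac1{10}.\tag{6}$$

**Labels.** A $j$-cell with a label in $\{0,1\}$ labels its children using fresh randomness:

1. If its label is $1$, it draws a uniform *key* in $\{0,1\}^{J_j}$. A child gets label $1$ exactly when its address agrees with the key in at least $(\frac12+\gamma)J_j$ places.
2. If its label is $0$, it orders its children cyclically and picks a uniform starting child. The $p_jK_j$ consecutive children from that point get label $1$, and the others get label $0$.

Under either rule, each child gets label $1$ with probability exactly $p_j$.

**Two distributions of initial values.** Let $N\ge100$, and let $n$ be the largest index with $L_{m_n}\le N/100$. The *top cells* are the $n$-cells contained in $\{0,\dots,N-2\}$. They cover at least $0.99N$ clients.

Fix $h\in\Theta$ with $0<h\le u_0$. For $s\in\{0,1\}$, give all top cells the label $s$ and label their descendants recursively. Clients with label $1$ get initial value $h$. All other clients, including client $N-1$, get $0$. Let $\mu_s$ be the resulting distribution on $\{0,h\}^N$.

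### 4.1 Analysis

We first show that the nominal value reveals $s$, and then that private messages do not.

**Lemma 7 (High value).** *Every $\theta$ in the support of $\mu_1$ has $\Phi(\theta)\ge0.9h$.*

*Proof.* Fix $\theta$ together with labels and keys that produce it.

*Reduction to a controlled walk.* Let $S=T_{a_-,a_+}$. This map preserves $[0,h]^N$, and on that set $F\ge S$ by (5). Monotonicity gives $F^t\theta\ge S^t\theta$. Also $Sf\ge f+a_-\Delta f$, so $S$ never decreases the mean. Therefore
$$\Phi(\theta)\ge\frac1N\sum_i(S^t\theta)_i\qquad\text{for every }t.$$

Consider a walk $(X_k)$ on $\mathbb Z$ that starts uniformly in the union of the top cells. At each step it chooses a rate $a\in\{a_-,a_+\}$ as a function of its history. It then moves left or right with probability $a$ each, and otherwise stays put. For every $f$, we have $\mathbb E[f(X_{k+1})\mid\text{history}]\le Sf(X_k)$. Since $S^t\theta\ge0$,
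$$\Phi(\theta)\ge0.99\,\mathbb E[(S^t\theta)(X_0)]\ge0.99\,\mathbb E[\theta(X_t)].\tag{7}$$
It suffices to steer the walk to a client of value $h$, at a fixed time, with probability at least $0.95$.

*The strategy.* Run stages $m=m_n,m_n-1,\dots,m_0+1$. Stage $m$ starts at a position $Y_m$, lasts $\tau_m=m^2L_{m-1}^2$ steps, and ends at $Y_{m-1}$. Write $X=Y_{m_0}$ for the final position.

At the start of stage $m$, with $m_{j-1}<m\le m_j$, choose a target bit $\omega_m$. If $Y_m$ lies in a $j$-cell with label $1$, let $\omega_m$ be the coordinate of that cell's key indexed by $m$. Otherwise let $\omega_m=0$. Throughout the stage, use the slow rate $a(x)=a_-$ where $\chi_m(x)=\omega_m$, and the fast rate $a(x)=a_+$ elsewhere.

*Mixing within a stage.* Write $L=L_{m-1}$. Modulo $2L$, the walk in stage $m$ is a reversible chain with stationary law
$$\pi(x)=\frac1{Z\,a(x)},\qquad Z=\sum_x\frac1{a(x)}\le\frac{2L}{a_-}.$$
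Its Dirichlet form is $\mathcal E(f)=Z^{-1}\sum_x(f(x+1)-f(x))^2$. By Cauchy–Schwarz,
$$\operatorname{Var}_\pi f\le(\max f-\min f)^2\le LZ\,\mathcal E(f).$$
The spectral gap is thus at least $a_-/(2L^2)$. The holding probabilities exceed $1/3$, so all eigenvalues are at least $-1/3$. Also $\min\pi\ge a_-/L$.

For a reversible chain whose nontrivial eigenvalues have modulus at most $\lambda$, the total variation distance from $\pi$ after $\tau$ steps is at most $(\min\pi)^{-1/2}\lambda^\tau$, from any start [17]. Given the history before stage $m$, the law of $Y_{m-1}\bmod2L$ is therefore within
$$(L/a_-)^{1/2}e^{-a_-m^2/2}\le m^{-2}\tag{8}$$
of $\pi$. The last inequality holds for large $m_0$, because $L\le(2m^5)^m$.

Under $\pi$, the digit $\chi_m$ equals $\omega_m$ with probability $\frac12+3\gamma$, and the residue modulo $L$ is uniform.

*Enough digits are set correctly.* Call stage $m$ *successful* if $\chi_m(Y_{m-1})=\omega_m$. By (6) and (8), this has probability at least $\frac12+2\gamma$ given the earlier stages. The number of successes with $m_{j-1}<m\le m_j$ therefore stochastically dominates $\mathrm{Bin}(J_j,\frac12+2\gamma)$. It is at least $(\frac12+\gamma)J_j$, except with probability $e^{-2\gamma^2J_j}$.

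*Later stages preserve earlier digits.* Fix $m_0<m\le m_n$, and let $R=L_m/m^2=2m^3L_{m-1}$. The residue $Y_m\bmod L_m$ is uniform for $m=m_n$. For smaller $m$ it is within $m^{-2}$ of uniform, by (8) applied to stage $m+1$. So $Y_m$ is among the first $R$ or last $R$ sites of its $m$-block with probability at most $3/m^2$.

The walk is a martingale with steps of size at most one, so
$$\mathbb E(X-Y_m)^2\le\sum_{m_0<k\le m}\tau_k\le2m^2L_{m-1}^2 .$$
Hence $|X-Y_m|>R$ with probability at most $1/m^2$. Thus $X$ and $Y_m$ lie in the same $m$-block, except with probability $4/m^2$.

*Conclusion.* By (6), with probability at least $0.95$ none of these exceptions occurs. Then $X$ lies in a top cell, which has label $1$.

Suppose that the $j$-cell $I$ containing $X$ has label $1$, and let $m_{j-1}<m\le m_j$. The point $Y_m$ shares an $m$-block with $X$, so it lies in $I$, and $\omega_m$ was read from the key of $I$. The point $Y_{m-1}$ shares an $(m-1)$-block with $X$, so $\chi_m(X)=\chi_m(Y_{m-1})$. The address of the child containing $X$ therefore agrees with the key at every successful stage, and that child has label $1$.

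By downward induction, $\theta(X)=h$. Now (7) gives the lemma. ∎

**Lemma 8 (Low value).** *Every $\theta$ in the support of $\mu_0$ has $\Phi(\theta)\le0.1h$.*

*Proof.* Let $U_j$ be the union of the label-$1$ children of label-$0$ $j$-cells. The top cells have label $0$, so every client with label $1$ belongs to some $U_j$.

Within each $j$-cell, $U_j$ consists of at most two arcs, each of length at most $p_jL_{m_j}$. An arc of length $L_{m_j}$ meets at most two labeled $j$-cells. Proposition 3 with $M=4$ gives $\Psi(\mathbf 1_{U_j})\le44p_j^\rho$. By (3) and (6),
$$\Phi(\theta)\le\Psi(\theta)\le h\sum_j\Psi(\mathbf 1_{U_j})\le0.1h.\qquad∎$$

We have $\log K_j\le J_j\log(2m_j^5)=O(j^2)$, with a constant depending on $g$. Therefore
$$\beta_0=\exp\Bigl(-1-\sum_{j\ge1}2^{1-j}\log K_j\Bigr)$$
is positive and depends only on $g$.

**Lemma 9 (Indistinguishability).** *Consider an $\epsilon$-differentially private mechanism, and suppose $\epsilon h\le\beta_0$. Let $\Pi_s$ be the joint law of all messages and the coins of client $N-1$ when $\theta\sim\mu_s$. Then for every event $E$,*
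$$\Pi_1(E)\le e^{\nu_N}\Pi_0(E),\qquad\text{where }\nu_N=Ne^{-2^n}\to0\text{ as }N\to\infty .$$

*Proof.* Fix a finite horizon and reveal the messages one at a time.

*Product form.* Given the messages so far, the clients' coins are independent, and the conditional law of client $i$'s coins depends on $\theta$ only through $\theta_i$. This holds at the start. It is preserved because conditioning on the next message changes only the law of its sender's coins.

Consequently, the conditional law of a message from client $i$ depends only on $\theta_i$ and the earlier messages. Take its density with respect to the average of the two laws for $\theta_i=0$ and $\theta_i=h$. Multiplying these densities shows that, for $\theta\in\{0,h\}^N$, the message sequence $z$ has density $\prod_if_i(z,\theta_i)$ with respect to a common measure.

By privacy, these laws are mutually absolutely continuous. The quantity
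$$\xi_i(z)=\log\frac{f_i(z,h)}{f_i(z,0)}$$
is the log-likelihood ratio between the inputs $h\mathbf 1_{\{i\}}$ and $0$. So $|\xi_i(z)|\le\epsilon h\le\beta_0$ almost surely, and
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}(z)=\exp\sum_{i:\,\theta_i=h}\xi_i(z).$$

*Squaring at each level.* Fix a sequence $z$ for which these bounds hold. All expectations below are over the labels only. For a cell $I$, define
$$\Lambda_s(I)=\mathbb E\Bigl[\exp\sum_{i\in I:\,\theta_i=h}\xi_i\Bigm|I\text{ has label }s\Bigr],\qquad\xi(I)=\log\frac{\Lambda_1(I)}{\Lambda_0(I)}.$$
Put $\beta_j=(K_j\beta_{j-1})^2$. We claim that $|\xi(I)|\le\beta_j$ for every $j$-cell $I$. For $j=0$ this is the bound on $\xi_i$.

For $j\ge1$, the contents of the children $I'$ are independent given their labels. Hence
$$\Lambda_s(I)=\Bigl(\prod_{I'}\Lambda_0(I')\Bigr)\mathbb E_se^{V},\qquad V=\sum_{I'\text{ with label }1}\xi(I'),$$
where $\mathbb E_s$ refers to the labeling rule for label $s$.

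Under both rules, $V$ has the same mean $\bar V=p_j\sum_{I'}\xi(I')$. It lies in an interval of length $\sum_{I'}|\xi(I')|\le K_j\beta_{j-1}$. Jensen's inequality and Hoeffding's lemma give
$$\bar V\le\log\mathbb E_se^V\le\bar V+\tfrac18(K_j\beta_{j-1})^2\qquad(s=0,1).$$
Subtracting proves the claim. By the choice of $\beta_0$,
$$2^{-j}\log\beta_j=\log\beta_0+\sum_{k=1}^j2^{1-k}\log K_k\le-1,$$
so $\beta_j\le e^{-2^j}$.

*All top cells.* The top cells are filled independently. The log-likelihood ratio of $z$ between $\mu_1$ and $\mu_0$ is therefore $\sum_{I\text{ top}}\xi(I)$, which is at most $\nu_N$.

Client $N-1$ always has initial value $0$. Given $z$, its coins have the same law under both distributions, so including them leaves the likelihood ratio unchanged. The bound does not depend on the horizon, and it extends to infinite executions by the monotone class theorem.

Finally, maximality of $n$ gives
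$$\log(N/100)<\sum_{j\le n+1}\log K_j=O((n+1)^3).$$
Thus $n\to\infty$ and $\log N=o(2^n)$, so $\nu_N\to0$. ∎

*Proof of Theorem 6.* Take $h=\min(\beta_0/\epsilon,u_0,1)$. For a two-gain law with $\Theta=\mathbb R$, take $h=\beta_0/\epsilon$ instead. Suppose that $r<0.4h$.

Let $E$ be the event that the state of client $N-1$ converges to a value above $h/2$. It is determined by the messages and that client's coins. Accuracy and Lemmas 7 and 8 give $\Pi_1(E)\ge1-b$ and $\Pi_0(E)\le b$. Lemma 9 then yields $1-b\le e^{\nu_N}b$, which is false for $N\ge N_0(g,b)$.

Hence $r\ge0.4h$, and the theorem holds with $\kappa=0.4\min(\beta_0,u_0)$. ∎

## 5 Discussion on Results

Consider a two-gain law with distinct gains on the ring, with $\Theta=\mathbb R$, fixed $b\in(0,1/2)$ and large $N$. Lemma 5 and Theorem 6 show that the optimal radius has order exactly $1/\epsilon$. The mechanism of [1] can be improved there by at most a factor depending on the gains and on $b$.

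A trusted curator does much better. By (3) and Proposition 3 with $\ell=M=1$ and $L=N$, changing one initial value by $\delta$ changes $\Phi$ by at most $11N^{-\rho}\delta$. A curator who receives the values over secure channels can therefore publish $\Phi(\theta)+Lap(11N^{-\rho}/\epsilon)$, as in [18]. This release is $\epsilon$-differentially private and has radius $11N^{-\rho}\log(1/b)/\epsilon$.

The proof of Theorem 6 uses privacy and accuracy only on $\{0,h\}^N$. For a two-gain law with distinct gains, it therefore also applies to ordinary local differential privacy with inputs in $\{0,1\}$. It gives $r\ge0.4$ whenever $\epsilon\le\beta_0$, $b<1/2$ and $N\ge N_0$.

The next result shows that the corner cannot be replaced by an arbitrary nonlinearity, and that the ring cannot be replaced by an arbitrary graph of bounded degree.

**Proposition 10.** *Let $\Theta=[0,1]$, let $g$ satisfy Assumption 1, and consider a family of connected $d$-regular graphs with $d$ fixed. Suppose that one of the following holds:*

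*(a) There are constants $\sigma,B$ with $|g(u)-\sigma u|\le Bu^2$ for $|u|\le1$.*

*(b) The second smallest Laplacian eigenvalue is at least a fixed $\lambda>0$.*

*Then for all $\epsilon,r>0$ and $b\in(0,1)$, every sufficiently large graph in the family admits an $\epsilon$-differentially private $(b,r)$-accurate mechanism.*

*Proof.* We first show that the mean of $F^t\theta$ tends to $\Phi(\theta)$ uniformly in $N$ and $\theta$. Let $\mathcal L$ be the Laplacian, and put
$$P(t)=\tfrac1N(F^t\theta)^{\mathsf T}\mathcal L\,F^t\theta,\qquad Q(t)=\tfrac1N\|\mathcal LF^t\theta\|_2^2 .$$
Each update has the form $\theta\mapsto\theta-D\mathcal L\theta$, where $D$ is diagonal with entries in $[\sigma_0/(d+1),\sigma_1/(d+1)]$. Expanding $P(t+1)$ and using $\|\mathcal L\|\le2d$ gives
$$P(t)-P(t+1)\ge\alpha Q(t),\qquad\alpha=\frac{2\sigma_0(1-\sigma_1)}{d+1}.$$
All states lie in $[0,1]$, so $P(0)\le d$, and Cauchy–Schwarz gives $P(t)^2\le Q(t)$. Hence $P(t)\le1/(\alpha t)$.

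In case (a), the linear part of $g$ preserves the mean, so the mean changes by at most $BQ(t)$ in round $t$. Its total change from round $t$ onward is at most $BP(t)/\alpha$. In case (b), $\lambda P\le Q\le2dP$, so both quantities decay geometrically, and the mean changes by at most $\sqrt{Q(t)}$ in round $t$. Either way, we can fix $t$ independently of $N$ so that the mean of $F^t\theta$ is within $r/3$ of $\Phi(\theta)$.

Now fix an integer $M\ge3/r$. Let $\varphi_0,\dots,\varphi_M$ be the piecewise linear hat functions on the grid $\{0,1/M,\dots,1\}$. The vector of these functions is $2M$-Lipschitz in the $\ell_1$ norm. Each client $j$ publishes all $\varphi_k(\theta_j)$ with independent $Lap(2M/\epsilon)$ noise, which is $\epsilon$-differentially private.

The function $f_i(\theta)=(F^t\theta)_i$ depends only on the clients $j$ within distance $t$ of $i$, and it is nonexpansive. It is therefore within $1/M$ of its interpolant
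$$\sum_{(k_j)}f_i\bigl((k_j/M)_j\bigr)\prod_j\varphi_{k_j}(\theta_j).$$
Substituting the published values gives an unbiased estimate of the interpolant, with variance bounded in terms of $d,t,M,\epsilon$. Estimates for clients more than $2t$ apart are independent, so the average of all $N$ estimates has variance $O(1/N)$.

Every client adopts this average as its state. Its bias is at most $2r/3$, and Chebyshev's inequality completes the proof. ∎

Theorem 6 has two limitations. It concerns the nominal value: clients willing to abandon their control law can still estimate the arithmetic mean at rate $N^{-1/2}$. It is also asymptotic: our proof gives a very small $\kappa$ and a very large $N_0$, and both deteriorate as the gains approach each other.

## 6 Related Work

The privacy model, the mechanism of Section 3 and its privacy argument come from Huang, Mitra and Dullerud [1], as does the potential $P$ in Proposition 10. Nozari, Tallapragada and Cortés [2] prove that exact private average consensus is impossible, and that a single perturbation is optimal within their family of linear mechanisms. Their error still vanishes as $N$ grows. Yu et al. [5] study information-theoretic privacy bounds for distributed nonlinear aggregation. We know of no earlier nonvanishing lower bound for a consensus iteration in which every client has vanishing influence.

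An adversary who reads all messages corresponds to fully interactive local privacy. Lower bounds for sums appear in [3, 4], and Duchi and Rogers [6] treat statistical estimation. Large gaps from the curator model are known for other tasks, including parity learning [7] and a specially constructed two-party function [8]. Theorem 6 finds such a gap in a fixed nearest-neighbor iteration that can be arbitrarily close to linear. The product form used in Lemma 9 is standard [8, 9].

Distributions with matching low-order statistics are a familiar tool in secret sharing [10] and in lower bounds for noninteractive local privacy [11]. Reducing leakage by repeatedly encoding each share is also an established idea, used for example in leakage-resilient circuits [12]. The additional requirement here is that the given dynamics must decode the encoding through unboundedly many levels with summable loss.

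The map $T$ is the dynamic programming operator of a controlled martingale. Gurel-Gurevich, Peres and Zeitouni [13] steer such a walk toward a point by slowing it near the target at successively smaller scales, and Lemma 7 uses the same principle. Armstrong and Zeitouni [14] obtain hitting bounds with the exponent in Proposition 3, which is a version of such an estimate for unions of arcs. In continuous time, uniformly elliptic diffusions can have singular laws [15, 16]. Lemma 7 is a discrete relative of those examples.

## 7 Conclusions and Future Directions

With client-server coupling, the $1/(\epsilon\sqrt N)$ accuracy of private consensus extends to every control law satisfying Assumption 1. On the ring, a corner at the origin creates an error floor for every mechanism whose messages are all observed. For two distinct gains and real initial values, the floor has order $1/\epsilon$, and decaying Laplace noise attains it.

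Three questions remain. The first is which bounded-degree graphs have such a floor, given that rings do and, for bounded initial values, regular expanders do not. The second is how the floor depends on $|\sigma_+-\sigma_-|$. The third is the optimal rate of decay in the two cases of Proposition 10.

## References

[1] Z. Huang, S. Mitra, G. Dullerud. Differentially private iterative synchronous consensus. *WPES*, 2012. arXiv:1207.4262.

[2] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017. arXiv:1512.09039.

[3] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: on simultaneously solving how and what. *CRYPTO*, 2008. arXiv:1103.2626.

[4] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.

[5] W. Yu, J. S. Gundersen, R. Heusdens, Q. Li. When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds. arXiv:2601.13001, 2026.

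[6] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019. arXiv:1902.00582.

[7] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *FOCS*, 2008.

[8] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[9] P. Kairouz, S. Oh, P. Viswanath. Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

[10] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[11] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020. arXiv:1911.04014.

[12] P. Ananth, Y. Ishai, A. Sahai. Private circuits: a modular approach. *CRYPTO*, 2018.

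[13] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

[14] S. N. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26(3):1467–1494, 2016.

[15] E. B. Fabes, C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. *Duke Math. J.* 48, 1981.

[16] R. Kaufman, J.-M. Wu. An example on highly singular parabolic measure. *Ann. Probab.* 16(4):1821–1831, 1988.

[17] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1(1), 1991.

[18] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
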